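# A Short Proof of the Improved Y Loadings in Kernel PLS

Claude

*Autonomous unpublished manuscript*

## Abstract

Engstrøm (2026) showed that the Improved Kernel Partial Least Squares (IKPLS) algorithms can obtain each $\mathbf Y$ loading from by-products of the weight computation, provided that there is one response or there are fewer responses than predictors. I give a shorter, self-contained proof of this theorem in full generality. The proof writes the deflated cross-product matrix as a sum and applies it first to the current rotation and then to the current weight. Both products equal $\mathbf Y^{\mathsf T}\mathbf t_a$, where $\mathbf t_a$ is the current score, and one eigenvector calculation finishes the argument. No invariant is carried through the deflations, and no equivalence with another PLS algorithm is used.

**Keywords:** partial least squares, kernel algorithms, Gram–Schmidt orthogonalization, chemometrics

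## 1. Introduction

Partial Least Squares (PLS) regression is a standard calibration method in chemometrics, and the two IKPLS algorithms of Dayal and MacGregor (1997) are fast ways to fit it. Unlike the classical NIPALS algorithm, they deflate only the cross-product $\mathbf X^{\mathsf T}\mathbf Y$ and leave the data matrices unchanged.

Engstrøm (2026) replaced their formula for the $\mathbf Y$ loadings with a cheaper one and proved that the fitted model stays the same (Theorem 1 and Corollary 1 of that article). That proof cites the orthogonality of the scores and derives a biorthogonality relation from it. It then shows by induction that the deflated cross-product annihilates all earlier rotations, and uses this fact inside a second induction.

In this article, I prove the same result directly from the steps of the algorithm. The simplification comes from the order of the argument. When the deflated cross-product is applied to the *current* rotation, every deflation term vanishes, whatever the earlier loadings are. This determines all the loadings at once, and what remains is a substitution.

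Section 2 fixes the notation. Section 3 states the two loading formulas and proves that they agree. Section 4 records two by-products of the proof, Section 5 compares it with earlier arguments, and Section 6 concludes.

## 2. Nomenclature

I follow Dayal and MacGregor (1997) and Engstrøm (2026), adding the abbreviations $\mathbf S_a$ and $\tau_a$.

| Symbol | Meaning |
|---|---|
| $\mathbf X$, $\mathbf Y$ | real predictor ($N\times K$) and response ($N\times M$) matrices |
| $a$, $i$, $j$ | component indices, starting at 1 |
| $\mathbf w_a$, $\mathbf r_a$, $\mathbf p_a$ | weight, rotation, and $\mathbf X$ loading (length $K$) |
| $\mathbf q_a$ | $\mathbf Y$ loading (length $M$) |
| $\mathbf t_a$, $\tau_a$ | score (length $N$) and its squared norm |
| $\mathbf W,\mathbf R,\mathbf P,\mathbf Q,\mathbf T$ | matrices with the above vectors as columns |
| $\mathbf S_a$ | $\mathbf X^{\mathsf T}\mathbf Y$ after $a-1$ deflations, also written $(\mathbf X^{\mathsf T}\mathbf Y)_a$ |

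Norms are Euclidean, empty sums are zero, and arithmetic is exact. Nothing is assumed about the ranks of $\mathbf X$ and $\mathbf Y$.

## 3. Computation of $\mathbf Q$

Step 1 of IKPLS sets $\mathbf S_1=\mathbf X^{\mathsf T}\mathbf Y$. Steps 2–5 are then repeated for $a=1,2,\dots$

**Step 2.** Set $\mathbf w_a=\tilde{\mathbf w}_a/\lVert\tilde{\mathbf w}_a\rVert$, where $\tilde{\mathbf w}_a$ is chosen as follows.

- If $M=1$, then $\tilde{\mathbf w}_a=\mathbf S_a$.
- If $2\le M<K$, then $\tilde{\mathbf w}_a=\mathbf S_a\tilde{\mathbf q}_a$, where $\tilde{\mathbf q}_a$ is an eigenvector of $\mathbf S_a^{\mathsf T}\mathbf S_a$ for its largest eigenvalue $\lambda_a$.
- Otherwise, $\tilde{\mathbf w}_a$ is an eigenvector of $\mathbf S_a\mathbf S_a^{\mathsf T}$ for its largest eigenvalue $\lambda_a$.

**Step 3.** Set
$$
\mathbf r_a=\mathbf w_a-\sum_{i<a}(\mathbf p_i^{\mathsf T}\mathbf w_a)\,\mathbf r_i. \tag{1}
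$$

**Step 4.** Set
$$
\mathbf t_a=\mathbf X\mathbf r_a,\qquad \tau_a=\mathbf t_a^{\mathsf T}\mathbf t_a,\qquad \mathbf p_a=\mathbf X^{\mathsf T}\mathbf t_a/\tau_a. \tag{2}
$$
The *original* loading is
$$
\mathbf q_a=\mathbf S_a^{\mathsf T}\mathbf r_a/\tau_a, \tag{3}
$$
and the *improved* loading of Engstrøm (2026, Algorithm 3) is
$$
\mathbf q_a=\frac1{\tau_a}\begin{cases}
\lVert\tilde{\mathbf w}_a\rVert & M=1,\\[2pt]
\sqrt{\lambda_a}\,\tilde{\mathbf q}_a/\lVert\tilde{\mathbf q}_a\rVert & 2\le M<K,\\[2pt]
\mathbf S_a^{\mathsf T}\mathbf r_a & \text{otherwise.}
\end{cases} \tag{4}
$$

**Step 5.** Set
$$
\mathbf S_{a+1}=\mathbf S_a-\tau_a\mathbf p_a\mathbf q_a^{\mathsf T}. \tag{5}
$$

Extraction ends after the requested number of components. It ends early, with $a-1$ components, if $\mathbf S_a=\mathbf 0$ or $\mathbf t_a=\mathbf 0$.

This description covers both IKPLS algorithms: algorithm 2 obtains the same $\tau_a$ and $\mathbf p_a$ from $\mathbf X^{\mathsf T}\mathbf X\mathbf r_a$ without forming $\mathbf t_a$. It is also immaterial whether the sum in (1) is accumulated or evaluated as a matrix product. The eigenvectors in step 2 may have any sign and length, and $\lambda_a$ may be a repeated eigenvalue. When two executions are compared, they are understood to select the same eigenvector when given the same matrix.

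Several facts that arise below are classical for NIPALS. Höskuldsson (1988) gives the orthogonality of the scores and the eigenvector description of the weights. The view of the scores as an orthogonalization of the vectors $\mathbf X\mathbf w_a$ appears in, for example, Indahl (2014) and Lafaye de Micheaux et al. (2017). The expression $\mathbf Y^{\mathsf T}\mathbf t_a/\tau_a$ is the usual regression formula for a loading; see del Val et al. (2023, Proposition 1) for $M=1$. None of these facts is assumed in the proof.

### 3.1. Correctness

**Lemma 1.** *In an execution with the original loadings (3), every component satisfies*
$$
\mathbf S_a^{\mathsf T}\mathbf r_a=\mathbf Y^{\mathsf T}\mathbf t_a=\mathbf S_a^{\mathsf T}\mathbf w_a.
$$

*Proof.* Multiplying (1) by $\mathbf X$ gives
$$
\mathbf t_a=\mathbf X\mathbf w_a-\sum_{i<a}(\mathbf p_i^{\mathsf T}\mathbf w_a)\,\mathbf t_i. \tag{6}
$$
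By (2), this is the Gram–Schmidt recurrence, so the scores are mutually orthogonal. Explicitly, if $\mathbf t_1,\dots,\mathbf t_{a-1}$ are mutually orthogonal and $j<a$, then $\mathbf t_j^{\mathsf T}\mathbf t_a=\mathbf t_j^{\mathsf T}\mathbf X\mathbf w_a-\tau_j\mathbf p_j^{\mathsf T}\mathbf w_a=0$.

Summing the deflations (5) and transposing gives
$$
\mathbf S_a^{\mathsf T}=\mathbf Y^{\mathsf T}\mathbf X-\sum_{i<a}\tau_i\mathbf q_i\,\mathbf p_i^{\mathsf T}. \tag{7}
$$
Apply (7) to $\mathbf r_a$. The sum vanishes because $\mathbf p_i^{\mathsf T}\mathbf r_a=\mathbf t_i^{\mathsf T}\mathbf t_a/\tau_i=0$ for $i<a$. Hence, for every component,
$$
\tau_a\mathbf q_a=\mathbf S_a^{\mathsf T}\mathbf r_a=\mathbf Y^{\mathsf T}\mathbf t_a. \tag{8}
$$
Now apply (7) to $\mathbf w_a$, replace each $\tau_i\mathbf q_i$ by $\mathbf Y^{\mathsf T}\mathbf t_i$, and use (6):
$$
\mathbf S_a^{\mathsf T}\mathbf w_a=\mathbf Y^{\mathsf T}\Big(\mathbf X\mathbf w_a-\sum_{i<a}(\mathbf p_i^{\mathsf T}\mathbf w_a)\,\mathbf t_i\Big)=\mathbf Y^{\mathsf T}\mathbf t_a. \tag{9}
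$$
∎

**Theorem 1** (Engstrøm, 2026, Theorem 1 and Corollary 1). *For either IKPLS algorithm, the executions using (3) and (4) compute the same $\mathbf q_a$ at every component, and they return the same $\mathbf W$, $\mathbf P$, $\mathbf Q$, $\mathbf R$, and $\mathbf T$.*

*Proof.* Evaluate (4) at a component of the original execution. Its third branch is (3). When $M=1$, put $\tilde{\mathbf q}_a=1$ and $\lambda_a=\mathbf S_a^{\mathsf T}\mathbf S_a=\lVert\tilde{\mathbf w}_a\rVert^2$. The first branch then takes the form of the second, both in step 2 and in (4).

In the second branch, $\lambda_a>0$ because $\mathbf S_a\ne\mathbf 0$, and $\tilde{\mathbf w}_a=\mathbf S_a\tilde{\mathbf q}_a$ gives
$$
\mathbf S_a^{\mathsf T}\tilde{\mathbf w}_a=\lambda_a\tilde{\mathbf q}_a,\qquad
\lVert\tilde{\mathbf w}_a\rVert^2=\tilde{\mathbf q}_a^{\mathsf T}\mathbf S_a^{\mathsf T}\tilde{\mathbf w}_a=\lambda_a\lVert\tilde{\mathbf q}_a\rVert^2.
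$$
By Lemma 1,
$$
\mathbf S_a^{\mathsf T}\mathbf r_a=\mathbf S_a^{\mathsf T}\mathbf w_a
=\frac{\mathbf S_a^{\mathsf T}\tilde{\mathbf w}_a}{\lVert\tilde{\mathbf w}_a\rVert}
=\frac{\sqrt{\lambda_a}\,\tilde{\mathbf q}_a}{\lVert\tilde{\mathbf q}_a\rVert}.
$$
Thus (4) and (3) agree throughout the original execution. The two executions share their input and all other instructions, so there is no first step at which they differ. ∎

### 3.2. Runtime

The operation counts are those of Engstrøm (2026). Formula (3) is a matrix–vector product and costs $\Theta(KM)$ operations. Given the output of step 2, the first two branches of (4) only normalize and rescale a vector of length $M$, which costs $\Theta(M)$.

## 4. Additional consequences

The proof of Lemma 1 never refers to step 2, so the lemma holds for arbitrary weights as long as the scores are nonzero. In particular, Theorem 1 remains true if step 2 uses any positive eigenvalue in place of the largest one.

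The proof also shows that one of the two early stopping conditions is redundant in exact arithmetic.

**Proposition 1.** *If $a-1$ components have been extracted and $\mathbf S_a\neq\mathbf 0$, then $\mathbf t_a\ne\mathbf 0$.*

*Proof.* By Theorem 1, it suffices to consider the original execution. Equation (9) uses (8) only at indices $i<a$, so it holds without the assumption $\mathbf t_a\ne\mathbf 0$. In each branch of step 2, $\mathbf S_a\mathbf S_a^{\mathsf T}\mathbf w_a=\lambda_a\mathbf w_a$ with $\lambda_a>0$, taking $\lambda_a=\lVert\tilde{\mathbf w}_a\rVert^2$ when $M=1$. Therefore $\mathbf Y^{\mathsf T}\mathbf t_a=\mathbf S_a^{\mathsf T}\mathbf w_a\ne\mathbf 0$. ∎

## 5. Comparison with earlier proofs

### 5.1. The proof of Engstrøm

The reduction to $\mathbf S_a^{\mathsf T}\mathbf r_a=\mathbf S_a^{\mathsf T}\mathbf w_a$ and the closing eigenvector calculation are as in Engstrøm (2026). The substance of the theorem lies in that identity, and the two proofs reach it differently. Engstrøm shows that $\mathbf S_a^{\mathsf T}$ annihilates each term of $\mathbf w_a-\mathbf r_a$. The vanishing of $\mathbf S_a^{\mathsf T}\mathbf r_i$ for $i<a$ depends on the value of $\mathbf q_i$ and is followed through the later deflations. Lemma 1 instead evaluates the two sides, starting with $\mathbf S_a^{\mathsf T}\mathbf r_a$, which needs no information about the earlier loadings.

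| Ingredient | Engstrøm (2026) | Section 3.1 |
|---|---|---|
| Orthogonal scores | cited | proved by a one-line induction |
| $\mathbf P^{\mathsf T}\mathbf R=\mathbf I$ | separate lemma | only the zeros above the diagonal are used |
| $\mathbf S_a^{\mathsf T}\mathbf r_i=\mathbf 0$ for $i<a$ | conditional lemma, by induction with two cases | not used |
| Verifying the hypothesis of that lemma | strong induction | not needed |
| $M=1$ and $2\le M<K$ | two calculations | one calculation |

Both proofs end by matching the two executions step by step.

### 5.2. Routes through other algorithms

NIPALS maintains deflated data matrices $\mathbf X_a$ and $\mathbf Y_a$, and its loading is $(\mathbf X_a^{\mathsf T}\mathbf Y_a)^{\mathsf T}\mathbf w_a/\tau_a$ directly from the definitions. Lemma 1 can therefore be deduced from the equivalence of IKPLS and NIPALS (Dayal and MacGregor, 1997), but that equivalence contains the work. A self-contained version must introduce the second algorithm, prove orthogonality, and identify the scores, both sets of loadings, and the cross-products of the two algorithms. Equation (9) is the counterpart of Dayal and MacGregor's observation that only one data matrix needs deflating. Here it follows from (8) by one substitution.

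For $M=1$, PLS is equivalent to the conjugate gradient method (Wold et al., 1984), and Theorem 1 corresponds to the equality of the two step-length formulas of Hestenes and Stiefel (1952). This route also rests on an equivalence between algorithms, and it does not cover $M\ge2$.

## 6. Conclusion

The original and improved $\mathbf Y$ loadings agree because both equal $\mathbf Y^{\mathsf T}\mathbf t_a/\tau_a$. Lemma 1 obtains the required identity by applying the summed deflation formula to two vectors, and Theorem 1 adds one eigenvector calculation. The argument covers both IKPLS algorithms and all values of $K$ and $M$, and it uses only the equations that define them.
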